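# The Maximum Sample Covariance of White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the largest self-normalized sample covariance $M_n$ of $m$ variables can grow when the variables are only uncorrelated. Suppose the largest correlation between two products $X_iX_j$ and $X_kX_l$ tends to $\gamma$. For $\gamma\ge1/2$, the possible limits of $nM_n^2/\log m$ fill exactly the interval $[2+4\sqrt{\gamma(1-\gamma)},\,4]$. For $\gamma<1/2$ the Gumbel law of the independent case always holds, and it can fail at $\gamma=1/2$. The main tool is a lower bound for Gaussian maxima with the optimal constant: given the size of the largest correlations and the number of non-negligible ones, independent equicorrelated groups have asymptotically the smallest maximum.

*Keywords:* covariance matrix, maximal deviation, white noise, Gaussian maximum, superconcentration.

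## 1. Introduction

Let $(X_{ki})$ be an $n\times m$ data matrix whose rows are independent copies of $X=(X_1,\dots,X_m)$. The dimension $m=m_n$ tends to infinity, and the law of $X$ may depend on $n$. Write $\Sigma_n=(\sigma_{ij})$ for its covariance matrix and $\bar x_i$ for the mean of the $i$th column. Let $\hat\sigma_{ij}$ and $\hat\tau_{ij}$ be the empirical mean and variance, with divisor $n$, of the numbers $(X_{ki}-\bar x_i)(X_{kj}-\bar x_j)$, $1\le k\le n$. Tests and simultaneous confidence intervals for $\Sigma_n$ are based on
$$M_n=\max_{1\le i<j\le m}\frac{|\hat\sigma_{ij}-\sigma_{ij}|}{\sqrt{\hat\tau_{ij}}}.$$
By invariance we take $\mathbb EX_i=0$ and $\mathbb EX_i^2=1$.

Jiang (2004) found the Gumbel limit of the largest sample correlation for i.i.d. entries, and Cai and Jiang (2011) allowed banded Gaussian rows. Xiao and Wu (2011) treated general rows through conditions on the products $X_\alpha=X_iX_j$, where $\alpha=(i,j)$ runs over the $s=m(m-1)/2$ pairs with $i<j$. Put
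$$\tau_\alpha=\operatorname{Var}X_\alpha,\qquad r_{\alpha\beta}=\operatorname{Cor}(X_\alpha,X_\beta),\qquad \gamma_n=\max_{\alpha\ne\beta}|r_{\alpha\beta}|.$$
Let $\gamma_n(b)$ be the maximum over $\alpha$ of the $b$th largest entry of $(|r_{\alpha\beta}|)_\beta$, so that $\gamma_n(2)=\gamma_n$. One form of their result is the following.

**Theorem 1** (Xiao and Wu, 2011). *Suppose the $\tau_\alpha$ are bounded away from zero, $\limsup\gamma_n<1$, $\sum r_{\alpha\beta}^2=O(m^{4-\epsilon})$ for some $\epsilon>0$, and*
$$\gamma_n(b_n)\to0\quad\text{whenever } b_n\to\infty. \tag{1}$$
*If $m=O(n^q)$ and the $X_i$ have uniformly bounded moments of some order above $4q+4$, then for all $y\in\mathbb R$,*
$$P\left(nM_n^2-4\log m+\log\log m+\log(8\pi)\le y\right)\to\exp(-e^{-y/2}). \tag{2}$$

Section 3 of their preprint remarks that the dependence conditions hold automatically for uncorrelated entries. This is correct under four-wise independence. Under $\Sigma_n=I_m$ alone, however, a product can be strongly correlated with about $m$ other products, and then (1) fails. Since $\Sigma_n=I_m$ is the basic null hypothesis of the subject, we ask what it does imply about $M_n$.

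The closest work is that of Heiny, Jiang, Pham and Qi (2026). They studied the Gaussian field indexed by pairs in which two entries have correlation $r$ if they share an index and are otherwise uncorrelated. Earlier results involving this field (Fan and Jiang, 2019; Heiny and Kleemann, 2023) required $r\le1/3$, beyond which the second moment of the number of exceedances diverges. Heiny et al. obtained the Gumbel law when $1-2r\gg\log\log m/\sqrt{\log m}$. Their field has a prescribed pattern of zero correlations, and it exists only for $r\le1/2$. For an arbitrary Gaussian vector of length $s$ with correlations at most $\gamma$, Slepian's inequality gives the lower bound $\sqrt{2(1-\gamma)\log s}$ to first order; see Lopes and Yao (2018) for refinements.

In our problem no pattern of correlations is given, and $\gamma$ can be anywhere in $[0,1]$. We find the exact range of the growth rate of $M_n$ for every $\gamma$. We also find the exact threshold for (2), including the width of its critical window.

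Section 2 states the results, Section 3 gives the extremal examples, and Section 4 draws consequences for inference. The proofs are in Section 5, and the published results they use are stated in Section 6.

## 2. Main result

We use the following conditions, where moment bounds are uniform in $i$ and $n$.

- **(C1)** $\liminf_n\min_\alpha\tau_\alpha>0$.
- **(C2)** $m=O(n^q)$ and $\mathbb E|X_i|^p=O(1)$ for some $q>0$ and $p>4q+4$.
- **(C2′)** $\log m=o(n^{p/(4+5p)})$ and $\mathbb E\exp(t|X_i|^p)=O(1)$ for some $t,p>0$.
- **(C3)** $\sum_{\alpha,\beta}r_{\alpha\beta}^2=O(s^{2-\delta})$ for a constant $0<\delta<1$.

Conditions (C1), (C2) and (C3) are those of Theorem 1. The range of $m$ in (C2′) is narrower than the one Xiao and Wu allow under exponential moments, and we do not try to optimize it. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Define
$$\kappa(\gamma)=\begin{cases}4,&0\le\gamma\le1/2,\\ 2+4\sqrt{\gamma(1-\gamma)},&1/2\le\gamma\le1.\end{cases}$$

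**Theorem 2.** *Suppose $\Sigma_n=I_m$, or more generally that its eigenvalues are bounded. Assume $\mathbb EX_i^6=O(1)$, (C1), and either (C2) or (C2′).*

*(i) If $\limsup\gamma_n\le\gamma$, then*
$$\kappa(\gamma)-o_P(1)\le \frac{nM_n^2}{\log m}\le4+o_P(1).$$
*Conversely, every number in $[\kappa(\gamma),4]$ is the limit in probability of $nM_n^2/\log m$ for some populations of uncorrelated random signs with $\gamma_n=\gamma$.*

*(ii) If $(1/2-\gamma_n)\sqrt{\log m}\to\infty$, then (2) holds. Conversely, for every $z\in\mathbb R$ there are populations of uncorrelated random signs with $(1/2-\gamma_n)\sqrt{\log m}\to z$ for which the limit in (2) is $\exp(-\Phi(2z)e^{-y/2})$.*

Uncorrelatedness enters only through (C3), which it implies with $\delta=1/2$. For general $\delta$, set
$$\psi(\gamma,\delta)=\begin{cases}1,&\gamma\le\delta,\\ \sqrt{\gamma\delta}+\sqrt{(1-\gamma)(1-\delta)},&\gamma\ge\delta,\end{cases}$$
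so that $\kappa(\gamma)=4\psi(\gamma,1/2)^2$.

**Theorem 3.** *Assume (C1), (C3), and either (C2) or (C2′).*

*(i) If $\limsup\gamma_n(b_n)\le\gamma$ for some $b_n=m^{o(1)}$, then*
$$4\psi(\gamma,\delta)^2-o_P(1)\le nM_n^2/\log m\le4+o_P(1).$$

*(ii) The limit (2) holds if $\limsup\gamma_n<1$ and, for some $b_n$,*
$$\frac{(\delta-\gamma_n(b_n))\log m}{\sqrt{\log m}+\log b_n}\to\infty .$$

Part (ii) contains Theorem 1, as one sees by taking $b_n=\lceil\log m\rceil$. Part (i) rests on the following result about arbitrary Gaussian vectors.

**Theorem 4.** *Let $(Z_\alpha)$ be a centered Gaussian vector of length $s\to\infty$ with unit variances and correlations $r_{\alpha\beta}$. Let $\mathcal N(t)$ be the number of ordered pairs $(\alpha,\beta)$ with $r_{\alpha\beta}>t$. Fix $\delta\in(0,1)$ and $\gamma\in[0,1]$, and suppose*
$$\mathcal N(t)\le s^{2-\delta+o(1)}\ \text{ for each } t>0,\qquad \mathcal N(t)\le s^{1+o(1)}\ \text{ for each } t>\gamma .$$
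*Then*
$$\mathbb E\max_\alpha Z_\alpha\ge(\psi(\gamma,\delta)-o(1))\sqrt{2\log s}.$$
*The constant is optimal for all $\gamma$ and $\delta$.*

The number $\psi(\gamma,\delta)$ is the known growth constant of the two-level generalized random energy model (Derrida, 1985; Bovier and Kurkova, 2004). That model consists of $s^\delta$ independent groups with correlation $\gamma$ inside each group. Theorem 4 says that it is extremal. Slepian's inequality cannot make this comparison, because the correlated pairs need not form groups. Applied to the whole vector, or to a nearly uncorrelated subvector, it gives only the constant $\max(\sqrt{1-\gamma},\sqrt\delta)$.

## 3. Examples

In this section $m$ is the power of two in $[n,2n)$. By Lemma 5 below, we may replace $\sqrt nM_n$ by $\max|Z_\alpha|$, where $Z$ is centered Gaussian with covariance $(r_{\alpha\beta})$.

### 3.1. Noisy Walsh functions

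Write $m=J2^k$ with $k\ge2$, and index the coordinates by $(j,x)\in\{1,\dots,J\}\times\mathbb F_2^k$. Let
$$X_{j,x}=\epsilon_j\,(-1)^{\langle U,x\rangle}\,\xi_{j,x}.$$
Here $U$ is uniform on $\mathbb F_2^k$, the $\epsilon_j$ are symmetric signs, the $\xi_{j,x}$ are signs with mean $\gamma^{1/4}$, and all are independent. The coordinates are three-wise independent symmetric signs, so $\tau_\alpha=1$.

Group the pairs $\{(j,x),(j',x')\}$ according to the function $\epsilon_j\epsilon_{j'}(-1)^{\langle U,x+x'\rangle}$. Products in different groups are uncorrelated. Two distinct pairs in one group are disjoint, so their products have correlation $\gamma$. Hence
$$Z_\alpha=\sqrt\gamma\,A_{[\alpha]}+\sqrt{1-\gamma}\,\zeta_\alpha, \tag{3}$$
where $[\alpha]$ is the group of $\alpha$, and the $A$'s and $\zeta$'s are independent standard normals.

There are $2^k\binom J2$ groups of size $2^k$ and $2^k-1$ groups of size $m/2$. Take $2^k\asymp m^{2-2\delta}$ with $1/2\le\delta<1$. Then there are $O(s^\delta)$ groups, and (C3) holds.

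Let $u=\sqrt{2\log s}$. By union bounds, with probability tending to one, all $\alpha$ satisfy
$$|A_{[\alpha]}|\le\sqrt\delta u+1,\qquad A_{[\alpha]}^2+\zeta_\alpha^2\le(u+1)^2 .$$
The maximum of $\sqrt\gamma\,x+\sqrt{1-\gamma}\,y$ over $|x|\le\sqrt\delta$, $x^2+y^2\le1$ is $\psi(\gamma,\delta)$. Therefore $\max|Z_\alpha|\le(\psi+o_P(1))u$. This argument applies to any field (3) with $O(s^\delta)$ groups, for any $\delta\in(0,1)$. With groups of nearly equal size, it proves the optimality in Theorem 4, by Gaussian concentration.

Together with Theorem 3(i), it gives $nM_n^2/\log m\to4\psi(\gamma,\delta)^2$. As $\delta$ varies, these limits cover $[\kappa(\gamma),4)$. The choice $k=2$ satisfies (C3) for every $\delta<1$ and gives the limit $4$. This proves the converse in Theorem 2(i).

For the converse in Theorem 2(ii), take $J=1$ and $\gamma=1/2-z/\sqrt{\log m}$. There are $m-1$ independent groups of size $m/2$. Define $u>0$ by
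$$u^2=4\log m-\log\log m-\log(8\pi)+y,\qquad\text{so that}\quad 2s\bar\Phi(u)\to e^{-y/2}. \tag{4}$$
Within one group,
$$P\Big(\max_lZ_l>u\Big)=\frac m2\,\bar\Phi(u)\,P\Big(\zeta_1>\max_{l\ge2}\zeta_l\ \Big|\ Z_1>u\Big).$$
Write $\zeta_1=\sqrt{1-\gamma}\,Z_1+\sqrt\gamma\,\zeta'$, with $\zeta'$ standard normal and independent of $Z_1$. Given $Z_1>u$, we have
$$\zeta_1=\sqrt{2\log m}+\sqrt2z+\zeta'/\sqrt2+o_P(1),\qquad \max_{l\ge2}\zeta_l=\sqrt{2\log m}+o_P(1).$$
So the conditional probability tends to $\Phi(2z)$. The probability that the group contains both a value above $u$ and a value below $-u$ is at most $m^2e^{-u^2}=o(1/m)$. Multiplying over the groups gives the limit $\exp(-\Phi(2z)e^{-y/2})$.

### 3.2. A stationary process

Let $\Theta$ and $\Psi$ be uniform on $[0,2\pi]$ and let the $\epsilon_j$ be symmetric signs, all independent. For $0<\rho\le1$, the process
$$X_j=\sqrt{2\rho}\,\cos(j\Theta+\Psi)+\sqrt{1-\rho}\,\epsilon_j$$
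is a bounded, strictly stationary white noise. We have
$$2\cos(i\Theta+\Psi)\cos(j\Theta+\Psi)=\cos((j-i)\Theta)+\cos((i+j)\Theta+2\Psi).$$
It follows that $\tau_\alpha=1$. Two distinct pairs have correlation $\rho^2/2$ if they have the same sum or the same difference, and correlation zero otherwise. Thus (1) fails for every $\rho$. Theorem 2 nevertheless gives (2) for every $\rho<1$.

For $\rho=1$ we have $\gamma_n=1/2$ and $Z_{ij}=(A_{j-i}+A'_{i+j})/\sqrt2$, with independent standard normals $A_l,A_l'$. Hence
$$\max Z_{ij}^2\le\max_{l\le m}A_l^2+\max_{l\le 2m}(A_l')^2=4\log m-2\log\log m+O_P(1).$$
The normalized statistic in (2) therefore tends to $-\infty$ in probability.

## 4. Consequences for simultaneous inference

Šidák's (1967) inequality gives $P(\max|Z_\alpha|\le u)\ge(1-2\bar\Phi(u))^s$. By Lemma 5, the test of $\Sigma_n=I_m$ that uses the Gumbel critical value therefore never exceeds its nominal level asymptotically, under the assumptions of Theorem 2. Its level is asymptotically exact when $\limsup\gamma_n<1/2$. By Section 3.2, its size can tend to zero already at $\gamma_n=1/2$.

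Theorem 2(i) also limits what a better calibration, such as the bootstrap, can gain. If $\limsup\gamma_n\le\gamma$ and $\gamma\ge1/2$, the Gumbel simultaneous intervals are asymptotically longer than those based on the exact quantile of $M_n$ by a factor of at most
$$\frac{\sqrt2}{\sqrt\gamma+\sqrt{1-\gamma}} .$$
This factor is attained in Section 3.1. It is about $1.12$ at $\gamma=0.9$ and equals $\sqrt2$ at $\gamma=1$.

## 5. Proof

Section 5.1 reduces the problem to Gaussian vectors. Section 5.2 proves Theorem 4, Section 5.3 proves a Poisson limit theorem, and Section 5.4 assembles the results. We write Gaussian vectors as $Z_\alpha=\langle g,v_\alpha\rangle$, where $g$ is standard Gaussian with law $P$ and the $v_\alpha$ are unit vectors.

### 5.1. Gaussian approximation: an intermediate step

**Lemma 5.** *Assume (C1) and either (C2) or (C2′). If $Z$ is centered Gaussian with covariance $(r_{\alpha\beta})$, then*
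$$\sup_x\Big|P(\sqrt nM_n\le x)-P\big(\max_\alpha|Z_\alpha|\le x\big)\Big|\to0 .$$

*Proof.* Put $\Lambda=\log(mn)$. Under (C2), let $B=n^\theta$ with $(1+q)/p<\theta<1/4$. Under (C2′), let $B=(2\Lambda/t)^{1/p}$. In both cases, for some $\eta>0$,
$$B^4\Lambda^5=o(n),\qquad P\big(\max_i|X_i|>B\big)=O\big(n^{-1}(mn)^{-\eta}\big).$$

Let $Y_{k\alpha}=(X_{ki}X_{kj}-\sigma_{ij})/\sqrt{\tau_\alpha}$. These variables have bounded moments of some order above two. Replace $Y_{k\alpha}$ and $X_{ki}$ by zero in every row with $\max_i|X_{ki}|>B$. With probability tending to one, no row is affected. By Hölder's inequality, the means change by $O(n^{-1/2}(mn)^{-\eta/2})$, and the covariances change by at most a negative power of $mn$. The truncated $Y_{k\alpha}$ are $O(B^2)$. Lemma 8 thus gives the assertion with $\max|\bar Y_\alpha|$ in place of $M_n$, where $\bar Y_\alpha=n^{-1}\sum_kY_{k\alpha}$.

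Bernstein's inequality for the truncated variables gives
$$\max_i|\bar x_i|+\max_\alpha|\bar Y_\alpha|=O_P\big(\sqrt{\Lambda/n}\big),\qquad \max_\alpha\Big|\frac1n\sum_kY_{k\alpha}^2-1\Big|=o_P(\Lambda^{-2}).$$
When no row is truncated, $\sqrt{\hat\tau_{ij}}$ differs from the empirical standard deviation of $X_{ki}X_{kj}$ by at most $2B\max|\bar x_i|=o_P(\Lambda^{-2})$. Hence $\max|\hat\tau_\alpha/\tau_\alpha-1|=o_P(\Lambda^{-2})$. Since $\hat\sigma_{ij}-\sigma_{ij}=\sqrt{\tau_\alpha}\,\bar Y_\alpha-\bar x_i\bar x_j$, we obtain
$$\sqrt nM_n=\sqrt n\max|\bar Y_\alpha|+o_P(\Lambda^{-1/2}).$$
The anti-concentration bound in Lemma 8 finishes the proof. ∎

### 5.2. Proof of Theorem 4

Optimality was shown in Section 3.1. For the lower bound we may assume $\gamma\ge\delta$. By Turán's theorem, for $0<t<1$ there is a set of at least $s^2/\mathcal N(t)$ indices whose mutual correlations are at most $t$. If $\gamma=1$, Slepian's inequality on this set gives the constant $\sqrt{(1-t)\delta}$, and we let $t\downarrow0$.

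Now let $\gamma<1$. Fix $\delta'\in(0,\delta)$, $\sigma\in(\sqrt\gamma,1)$, and an integer $K$ with $\sigma^2-1/K>\gamma$. After passing to $s^{1-o(1)}$ indices, we may assume $r_{\alpha\beta}\le\sigma^2-1/K$ for all $\alpha\ne\beta$. The average of any $K$ distinct $v_\alpha$ then has norm at most $\sigma$. Put
$$u=\sqrt{2\log s},\qquad a=\frac{\sqrt{\delta'}}{\sigma}\,u,\qquad w=\mathbb E\max_\alpha Z_\alpha\le u,$$
and note that $a/u$ is a constant less than one. We shall prove
$$w\ge\sigma^2a+\sqrt{(1-\sigma^2)(u^2-\sigma^2a^2)}-o(u). \tag{5}$$
The theorem follows on letting $\sigma^2\downarrow\gamma$ and $\delta'\uparrow\delta$.

The plan is to shift the coordinates so that, under an exponential tilt, all have the same chance of being among the $K$ largest. We show that the tilt hardly moves the top values. If $w$ were too small, isoperimetry would then give one coordinate more than its share.

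*Step 1: Balancing.* For $h\in\mathbb R^s$, let $f_h(g)$ be the average of the $K$ largest numbers $Z_\alpha+h_\alpha$. This function is convex and $\sigma$-Lipschitz in $g$. Ties have probability zero. Let $G_\alpha=1/K$ if $\alpha$ is among the $K$ largest, and $G_\alpha=0$ otherwise.

Minimize $F(h)=a^{-1}\log\mathbb Ee^{af_h}$ over the hyperplane $\sum h_\alpha=0$. A minimizer exists, because $F(h)\ge f_h(0)$, and $f_h(0)$ is positively homogeneous and positive for $h\neq0$ in the hyperplane. Fix a minimizer, and write
$$f=f_h,\qquad f_*=F(h),\qquad d\nu=e^{a(f-f_*)}dP.$$
The partial derivatives of $F$ are $\mathbb E_\nu G_\alpha$, and they sum to one. Hence
$$\mathbb E_\nu G_\alpha=1/s\quad\text{for all }\alpha. \tag{6}$$
Weights of this kind are familiar from semi-discrete optimal transport (Aurenhammer, Hoffmann and Aronov, 1998).

*Step 2: Effect of the tilt.* We show that
$$f_*\le\mathbb Ef+o(u). \tag{7}$$
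The passage from hypercontractivity to decorrelation of gradients, and from there to concentration, is the scheme of Chatterjee (2014). To obtain the sharp range of $a$, we run it for a tilted diffusion.

For this step only, convolve $f$ and the $G_\alpha$ with a narrow Gaussian kernel, and redefine $f_*$ and $\nu$ accordingly. This preserves $\nabla f=\sum G_\alpha v_\alpha$, $\sum G_\alpha=1$ and $|\nabla f|\le\sigma$. For each $s$ we take the kernel so narrow that $f$ changes by at most one and $\mathbb E_\nu G_\alpha\le2/s$.

Let $\mu=(P+\nu)/2$. Its density with respect to $P$ is $q=(1+e^{a(f-f_*)})/2\ge1/2$. We have $\nabla\log q=aV$, where
$$V=\sum_\alpha H_\alpha v_\alpha,\qquad H_\alpha=\frac{e^{a(f-f_*)}}{2q}\,G_\alpha .$$
Here $|V|\le\sigma$, $H_\alpha\ge0$, $\sum H_\alpha\le1$ and $\mathbb E_\mu H_\alpha\le1/s$. Let $(g_t)$ be the stationary solution of
$$dg_t=(-g_t+aV(g_t))\,dt+\sqrt2\,d\mathsf B_t, \tag{8}$$
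where $\mathsf B$ is a Brownian motion. It is reversible for $\mu$. Denote its semigroup by $P_t$.

Choose $\eta\in(0,1/2)$ with $(1+\eta)\delta'+2\eta<\delta$. For $\mathbb E_\mu\phi^2=1$, the Gaussian logarithmic Sobolev inequality applied to $\phi\sqrt q$ gives
$$\mathbb E_\mu[\phi^2\log(\phi^2q)]\le2\,\mathbb E_\mu\Big|\nabla\phi+\frac a2\phi V\Big|^2\le2(1+\eta^{-1})\,\mathbb E_\mu|\nabla\phi|^2+(1+\eta)\delta'\log s.$$
Since $q\ge1/2$, Lemma 10 applies with $e^{D_0}=2s^{(1+\eta)\delta'}$. Take $p=1/(1-\eta)$ there, and note that $\|H_\alpha\|_{L^p(\mu)}\le s^{-1+\eta}$. We obtain a time $T>0$, depending only on $\eta$, such that
$$0\le A_{\alpha\beta}:=\mathbb E_\mu[P_TH_\alpha\cdot P_TH_\beta]\le2s^{-2+(1+\eta)\delta'+2\eta},\qquad\sum_{\alpha,\beta}A_{\alpha\beta}\le1.$$

Put $\chi(t)=\mathbb E\langle V(g_0),V(g_t)\rangle$. For every $\epsilon>0$,
$$\chi(2T)=\sum_{\alpha,\beta}A_{\alpha\beta}r_{\alpha\beta}\le\epsilon+\mathcal N(\epsilon)\max A_{\alpha\beta}=\epsilon+o(1).$$
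By the spectral theorem, $\chi$ is nonnegative, nonincreasing and log-convex, with $\chi(0)\le1$. In particular $\chi(t)\le\chi(2T)^{t/(2T)}$ for $t\le2T$. So $\chi(t)\to0$ as $s\to\infty$, for every $t>0$.

Integrating (8) gives
$$g_t=e^{-t}g_0+a\int_0^te^{-(t-t')}V(g_{t'})\,dt'+\xi_t,\qquad \xi_t\sim N(0,(1-e^{-2t})I).$$
The integral has mean square at most $\int_0^\infty e^{-t'}\chi(t')\,dt'$, which tends to zero as $s\to\infty$. Since $f$ is $1$-Lipschitz, letting $t\to\infty$ for fixed $s$ yields $\mathbb E_\mu f\le\mathbb Ef+o(u)$. The same bound then holds for $\mathbb E_\nu f$. Finally $f_*\le\mathbb E_\nu f$, because $a(\mathbb E_\nu f-f_*)$ is a relative entropy. This proves (7).

*Step 3: Choice of a coordinate.* Return to the unsmoothed $f$, and let $E_\alpha=\{Z_\alpha+h_\alpha\ge f\}$. These events cover the space. On $E_\alpha$, the index $\alpha$ is almost surely among the $K$ largest. So $\sum P(E_\alpha)\le K$, and $\nu(E_\alpha)\le K/s$ by (6).

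By (7) and Gaussian concentration, there is $\omega\to\infty$ with $\omega=o(u)$ such that
$$\Omega=\{f\ge f_*-\omega,\ \max|Z_\alpha|\le w+\omega\}$$
has probability tending to one. At most $Kse^{-2\omega u}$ indices satisfy $P(E_\alpha)>e^{2\omega u}/s$. Each index satisfies $P(E_\alpha\cap\Omega)\le e^{a\omega}K/s$, so these exceptional indices cover a part of $\Omega$ of probability $o(1)$. Consequently some $\alpha$ satisfies both
$$P(E_\alpha)\le e^{2\omega u}/s\quad\text{and}\quad P(E_\alpha\cap\Omega)\ge1/(2s).$$
Fix this $\alpha$, and write $v=v_\alpha$ and $E=E_\alpha$. Since $e^{a'x}\le1+e^{ax}$ for $0\le a'\le a$,
$$\mathbb E\big[1_E\,e^{a'(f-f_*)}\big]\le e^{-u^2/2+o(u^2)}\qquad\text{uniformly in } 0\le a'\le a. \tag{9}$$
By the pigeonhole principle there is $c$ with $|c|\le w+\omega$ such that
$$B=E\cap\Omega\cap\{|Z_\alpha-c|\le1\}\quad\text{satisfies}\quad P(B)\ge e^{-u^2/2-o(u^2)}.$$

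Because $f$ is $1$-Lipschitz, $E+xv\subset E$ for all $x\ge0$. If $c<0$, then $P(E)\ge P(B+|c|v)\ge e^{c^2/2-|c|}P(B)$. Comparing with (9) at $a'=0$ shows that $c\ge-o(u)$ in all cases.

*Step 4: Isoperimetry.* Put
$$\ell=\frac{\sigma}{\sqrt{1-\sigma^2}},\qquad a'=\min\{a,\max(c,0)\},\qquad Q=\sqrt{c^2+\ell^2(c-a')^2}.$$
We claim that $Q\ge u-o(u)$. Fix $\epsilon\in(0,1)$, let $\rho=\epsilon u$, and let $B'$ be the $\rho$-neighborhood of $B$. Gaussian isoperimetry gives
$$P(B')\ge e^{-(u-\rho)^2/2-o(u^2)}. \tag{10}$$

We move each point of $B'$ back into $E$ along the direction $v$. Write $g'\in B'$ as $g'=g+z_1v+z_\perp$, with $g\in B$, $z_\perp\perp v$ and $z_1^2+|z_\perp|^2\le\rho^2$. By the contraction principle, there is $\Delta\in\mathbb R$ with
$$\Delta=f(g+z_\perp+\Delta v)-f(g).$$
The point $g+z_\perp+\Delta v$ lies in $E$, because $Z_\alpha$ and $f$ have both changed by $\Delta$. Moreover $\Delta^2\le\sigma^2(\Delta^2+|z_\perp|^2)$, so $|\Delta|\le\ell|z_\perp|$.

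Let $j=\lceil\Delta-z_1\rceil$. Then $|j|\le(1+\ell)\rho+1$, $g'+jv\in E$, and $f(g'+jv)\ge f_*-\omega+\Delta-1$. Also $|\langle g',v\rangle-c|\le\rho+1$. Thus, with $C$ depending only on $\sigma$,
$$\begin{aligned}a'\big(f(g'+jv)-f_*\big)-j\langle g',v\rangle-\frac{j^2}2&\ge(a'-c)\Delta+cz_1-C\rho^2-o(u^2)\\&\ge-\rho Q-C\rho^2-o(u^2).\end{aligned}$$
The last step is the Cauchy–Schwarz inequality.

For each integer $j$, a change of variables writes the left side of (9) as
$$\int 1_E(g'+jv)\exp\Big\{a'\big(f(g'+jv)-f_*\big)-j\langle g',v\rangle-\frac{j^2}2\Big\}\,dP(g').$$
Sum over the $O(u)$ possible values of $j$, and use (9) and (10). The result is
$$-\frac{u^2}2\ge-\frac{(u-\rho)^2}2-\rho Q-C\rho^2-o(u^2).$$
Hence $Q\ge u-(C+1)\epsilon u-o(u)$. Since $\epsilon$ is arbitrary, the claim follows.

If $c\le a$, then $c\ge-o(u)$ gives $Q\le a+o(u)$, which is impossible for large $s$. So $c>a=a'$, and
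$$u^2-o(u^2)\le Q^2=\sigma^2a^2+\frac{(c-\sigma^2a)^2}{1-\sigma^2}.$$
Since $c>\sigma^2a$ and $w\ge c-\omega$, this proves (5). ∎

### 5.3. Poisson convergence below the threshold

The moment method behind Theorem 1 is not available here. In Section 3.1 with $J=1$, the expected number of pairs of exceedances lying in a common group is $m^{3-4/(1+\gamma)+o(1)}$, which diverges for $\gamma>1/3$.

The next lemma replaces the union bound over correlated neighbors. Its proof adapts an idea of Arora, Barak and Steurer (2015): if all small sets of a graph expand, then the graph cannot have many large eigenvalues.

**Lemma 6.** *Let $Z$ have $s$ standard Gaussian coordinates, with correlation matrix $R=(r_{\alpha\beta})$ satisfying $\sum r_{\alpha\beta}^2\le sD$. Suppose the indices split into $b$ classes, and distinct indices in one class have $r_{\alpha\beta}\le\gamma$, where $0\le\gamma<1$. Suppose*
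$$0<\omega\le t,\qquad\log b\le\omega t/8,\qquad\log D+\omega t\le(1-\gamma)t^2/2.$$
*Then for $0<\epsilon\le1$,*
$$\pi:=\frac1s\sum_\alpha P\big(Z_\beta+tr_{\alpha\beta}\ge t+\omega\text{ for some $\beta$ with }r_{\alpha\beta}\ge\epsilon\big)\le3\epsilon^{-2}e^{-\omega^2/10}.$$

*Proof.* *Step 1: A substochastic matrix.* Put $L_\alpha=e^{tZ_\alpha-t^2/2}$, and call $\beta$ a peak if $Z_\beta\ge t+\omega$. Assign each peak to itself. Assign every other $\alpha$ to the first peak $\beta$ with $r_{\alpha\beta}\ge\epsilon$, if there is one. This produces disjoint random clusters $C$, each with
$$L(C):=\sum_{\alpha\in C}L_\alpha\ge e^{t^2/2+\omega t}.$$
Under $L_\alpha\,dP$ the field is shifted by $(tr_{\alpha\beta})_\beta$, so $s\pi=\mathbb E\sum_CL(C)$. Define
$$W_{\alpha\beta}=\mathbb E\sum_C\frac{L_\alpha L_\beta}{L(C)}\,1\{\alpha,\beta\in C\}.$$
The matrix $W$ is symmetric and positive semidefinite. Its entries are nonnegative and its row sums are at most one. Projecting on the peak of each cluster gives
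$$\operatorname{tr}(WR)=\mathbb E\sum_C\frac{|\sum_{\alpha\in C}L_\alpha v_\alpha|^2}{L(C)}\ge\epsilon^2s\pi.$$
The matrix $R/s$ is positive semidefinite with trace one. Jensen's inequality in an eigenbasis of $W$ therefore gives
$$s^{-1}\operatorname{tr}(W^kR)\ge(\epsilon^2\pi)^k\qquad(k\ge1). \tag{11}$$

*Step 2: Contraction on small supports.* Let $\theta=\omega/t$, $p=1+\theta$ and $N=e^{(1-\gamma)t^2/2}$. Let $x\ge0$ be a vector with at most $N$ nonzero entries. Jensen's inequality, applied to each entry of $Wx$, gives
$$\|Wx\|_p^p\le\mathbb E\sum_CL(C)^{-\theta}\Big(\sum_{\alpha\in C}x_\alpha L_\alpha\Big)^p\le e^{-\theta(t^2/2+\omega t)}\,\mathbb E\Big(\sum_\alpha x_\alpha L_\alpha\Big)^p. \tag{12}$$

Suppose first that $x$ is supported in one class. By Kahane's inequality, the last expectation is at most its value when all correlations equal $\gamma$. That value is $e^{p\theta\gamma t^2/2}\,\mathbb E(\sum x_\alpha\xi_\alpha)^p$, where the $\xi_\alpha$ are independent lognormal variables with mean one and $\mathbb E\xi_\alpha^p=N^{p\theta}$. Subadditivity and concavity of the $\theta$th power give
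$$\mathbb E\Big(\sum x_\alpha\xi_\alpha\Big)^p=\sum_\alpha x_\alpha\,\mathbb E\Big[\xi_\alpha\Big(\sum_\beta x_\beta\xi_\beta\Big)^\theta\Big]\le N^{p\theta}\|x\|_p^p+\|x\|_1^p\le2N^{p\theta}\|x\|_p^p.$$
The last step uses $\|x\|_1^p\le N^\theta\|x\|_p^p$.

For general $x$, splitting into classes costs a factor $b^\theta\le e^{\omega^2/8}$. So (12) yields
$$\|Wx\|_p^p\le2b^\theta e^{\theta^2t^2/2-\theta\omega t}\|x\|_p^p\le2e^{-3\omega^2/8}\|x\|_p^p. \tag{13}$$

*Step 3: Iteration.* Let $k=\lceil4t/\omega\rceil\le5t/\omega$. Start from the coordinate vector $x^{(0)}=e_\alpha$. Obtain $x^{(j+1)}$ from $Wx^{(j)}$ by setting to zero all entries that are at most $1/N$. Each $x^{(j)}$ has sum at most one, and hence at most $N$ nonzero entries. By (13) and $N^\theta\le e^{k\omega^2/8}$,
$$\|x^{(k)}\|_1^2\le\|x^{(k)}\|_1^p\le N^\theta\big(2e^{-3\omega^2/8}\big)^k\le\big(2e^{-\omega^2/4}\big)^k.$$

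The remainder is
$$W^ke_\alpha-x^{(k)}=\sum_{j=1}^kW^{k-j}\big(Wx^{(j-1)}-x^{(j)}\big).$$
It has entries in $[0,k/N]$ and sum at most one, so its Euclidean norm is at most $\sqrt{k/N}$. Pair $W^ke_\alpha$ with $Re_\alpha$ and average over $\alpha$. Since $D/N\le e^{-\omega t}\le e^{-k\omega^2/5}$,
$$s^{-1}\operatorname{tr}(W^kR)\le\big(2e^{-\omega^2/4}\big)^{k/2}+\sqrt{kD/N}\le2\big(2e^{-\omega^2/5}\big)^{k/2}.$$
Comparison with (11) proves the lemma. ∎

**Lemma 7.** *Let $Z$ have $s\to\infty$ standard Gaussian coordinates. Suppose $\sum r_{\alpha\beta}^2=O(s^{2-\delta})$, and $r_{\alpha\beta}\le\bar\gamma$ for $\alpha\neq\beta$, where $\delta,\bar\gamma\in(0,1)$ are constants. Suppose the indices split into $b$ classes as in Lemma 6, where $b$ and $\gamma$ may depend on $s$, and*
$$\frac{(\delta-\gamma)\log s}{\sqrt{\log s}+\log b}\to\infty.$$
*If $s\bar\Phi(u)\to\lambda\in(0,\infty)$, then $S=\#\{\alpha:Z_\alpha>u\}$ converges in distribution to the Poisson law with mean $\lambda$.*

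*Proof.* We use the size-bias coupling of the Chen–Stein method (Barbour, Holst and Janson, 1992). Let $I$ be a uniform index and let $\zeta$ be a standard normal variable conditioned to exceed $u$, with $I,\zeta,Z$ independent. Put
$$Z'_\beta=Z_\beta+r_{I\beta}(\zeta-Z_I),\qquad S'=\#\{\beta:Z'_\beta>u\}.$$
Given $I=\alpha$, the vector $Z'$ has the law of $Z$ conditioned on $Z_\alpha>u$. Therefore $kP(S=k)=s\bar\Phi(u)P(S'=k)$. It suffices to show that $P(S'=S+1)\to1$. Indeed $S$ is tight, and each limit law then satisfies $kp_k=\lambda p_{k-1}$.

Choose $\omega\to\infty$ with $\log b=o(\omega u)$ and $\omega u=o((\delta-\gamma)\log s)$. In particular $\omega=o(u)$. We work on the event $0\le\zeta-Z_I\le u+\omega$, whose probability tends to one. Let $\rho=s^{-\delta/4}$ and $\epsilon=\delta/8$.

The expected number of $\beta$ with $|r_{I\beta}|>\rho$ is $O(s^{1-\delta/2})$. With probability tending to one, none of them has $Z_\beta>u$. Since $Z'_I>u$, it remains to consider three kinds of indices.

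(a) Suppose $|r_{I\beta}|\le\rho$. Then $|Z'_\beta-Z_\beta|\le2u\rho$. The expected number of $\beta$ with $|Z_\beta-u|\le2u\rho$ is $O(u^2\rho)=o(1)$. So, with probability tending to one, these indices contribute equally to $S$ and $S'$.

(b) Suppose $|r_{I\beta}|>\rho$ and $r_{I\beta}<\epsilon$. Then
$$P(Z'_\beta>u\mid I)\le e^{-u^2/(1+\epsilon)}/\bar\Phi(u)\le s^{-1+2\epsilon+o(1)}.$$
The expected contribution of these indices to $S'$ is at most $s^{-\delta/4+o(1)}$.

(c) Suppose $r_{I\beta}\ge\epsilon$ and $\beta\ne I$. Put $t=u-\omega(1+\bar\gamma)/(1-\bar\gamma)$. Then $Z'_\beta>u$ implies
$$Z_\beta+tr_{I\beta}>u-\bar\gamma(u+\omega-t)=t+\omega.$$
With $D=Cs^{1-\delta}$ for a suitable constant $C$, we have
$$(1-\gamma)t^2/2-\log D-\omega t=(\delta-\gamma)\log s-O(\omega u),$$
which is eventually positive. By Lemma 6, the probability that some such $\beta$ has $Z'_\beta>u$ tends to zero. ∎

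**Remark 1.** The field of Heiny et al. (2026) satisfies the first hypothesis of Lemma 7 with $\delta=1/2$. The lemma therefore also removes the iterated logarithm from the condition of their Theorem 2.1.

### 5.4. Proofs of Theorems 2 and 3

*Proof of Theorem 3.* By Lemma 5, it suffices to treat $\max|Z_\alpha|$.

For (i), the upper bound is a union bound. Condition (C3) gives $\mathcal N(t)=O(s^{2-\delta})$ for each $t>0$. For each $t>\gamma$ we eventually have $\mathcal N(t)\le sb_n$. Theorem 4 and Gaussian concentration give the lower bound.

For (ii), join distinct $\alpha$ and $\beta$ when $|r_{\alpha\beta}|>\gamma_n(b_n)$. All degrees of this graph are less than $b_n$, so it has a proper coloring with $b_n$ colors. Apply Lemma 7 to the vector $(Z,-Z)$, giving $Z_\alpha$ and $-Z_\alpha$ the same color and taking $u$ from (4). The result is $P(\max|Z_\alpha|\le u)\to\exp(-e^{-y/2})$. ∎

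*Proof of Theorem 2.* The converse statements were proved in Section 3.1. By Theorem 3, it remains to check (C3) with $\delta=1/2$.

For any square integrable $Y$, we have Bessel's inequality $\sum_l(\mathbb EYX_l)^2\le\lambda_{\max}(\Sigma_n)\,\mathbb EY^2$. Taking $Y=X_iX_jX_k$ and summing gives
$$\sum_{i,j,k,l}(\mathbb EX_iX_jX_kX_l)^2\le\lambda_{\max}(\Sigma_n)\,m^3\max_i\mathbb EX_i^6=O(m^3).$$
The covariance matrix of $(X_\alpha)$ lies between zero and its second moment matrix in the positive semidefinite order, so its Frobenius norm is no larger. By (C1), $\sum r_{\alpha\beta}^2=O(m^3)=O(s^{3/2})$. ∎

## 6. Some auxiliary results

### 6.1. Gaussian approximation of maxima

The following combines Theorem 2.1 of Chernozhukov, Chetverikov, Kato and Koike (2022) with Theorems 2 and 3 of Chernozhukov, Chetverikov and Kato (2015).

**Lemma 8.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbb R^s$, $s\ge2$, with entries bounded by $B\ge1$ and variances in $[1/2,1]$. Let $Z$ be centered Gaussian with unit variances. Suppose the two covariance matrices differ entrywise by at most $\Delta\in(0,1]$. Then, with an absolute constant $C$,*
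$$\sup_x\Big|P\Big(\Big\|n^{-1/2}\sum_kY_k\Big\|_\infty\le x\Big)-P(\|Z\|_\infty\le x)\Big|\le C\Big(\frac{B^2\log^5(sn)}n\Big)^{1/4}+C\Delta^{1/3}\log^{2/3}\frac{2s}\Delta .$$
*Moreover, $\sup_xP(|\,\|Z\|_\infty-x|\le\epsilon)\le C\epsilon\sqrt{\log s}$ for all $\epsilon>0$.*

### 6.2. Gaussian inequalities

Part (i) below is due to Kahane (1985). For (ii) and (iii), see Bakry, Gentil and Ledoux (2014).

**Lemma 9.** *(i) For $x_\alpha\ge0$ and $p\ge1$, the quantity $\mathbb E(\sum_\alpha x_\alpha e^{Y_\alpha-\mathbb EY_\alpha^2/2})^p$ does not decrease when the covariance matrix of the centered Gaussian vector $Y$ increases entrywise.*

*(ii) Under the standard Gaussian law $P$, the $\rho$-neighborhood of a Borel set $B$ has measure at least $\Phi(\Phi^{-1}(P(B))+\rho)$.*

*(iii) Under the same law, $\mathbb E[\phi^2\log\phi^2]\le2\,\mathbb E|\nabla\phi|^2$ for smooth $\phi$ with $\mathbb E\phi^2=1$.*

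### 6.3. Hypercontractivity with a defect

The next result is Gross's theorem in the form of Theorem 5.2.3 of Bakry, Gentil and Ledoux (2014).

**Lemma 10.** *Let $d\mu=q\,dP$ be a probability measure, where $\log q$ is smooth with a bounded Lipschitz gradient. Let $P_t$ be the reversible diffusion semigroup with Dirichlet form $\mathbb E_\mu|\nabla\phi|^2$. Suppose*
$$\mathbb E_\mu[\phi^2\log\phi^2]\le2C_0\,\mathbb E_\mu|\nabla\phi|^2+D_0\qquad\text{whenever }\mathbb E_\mu\phi^2=1.$$
*If $1<p<2$ and $e^{2T/C_0}=1/(p-1)$, then*
$$\|P_T\phi\|_{L^2(\mu)}\le e^{D_0(1/p-1/2)}\|\phi\|_{L^p(\mu)}.$$
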